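# LEARNING THE TAIL: WHICH MIXTURES OF NORMS TRAIN A ZIPF SOFTMAX AT THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## Abstract

MultiNormStep replaces the single norm of steepest descent by a weighted family $\phi(s)=\sum_{p\ge2}w_ps^p$. Which weights to use, and whether mixing is provably needed, were left open. We answer both questions on the softmax unigram model with $V$ Zipf-distributed tokens. The model is trained by cross-entropy for $T$ steps on batches of size $B=V^b$, $0<b<1$, with fixed momentum and tuned constant hyperparameters.

Only the two ends of the weight profile matter. If $w_2=0$, the risk stays above $c/\log V$ at every polynomial horizon. If $w_2>0$ and $P$ is the largest exponent present, learning has a threshold at $V^{1+o(1)}B^{1/(P-1)}$ training tokens. Hence a profile attains the minimax rate $V/(BT)$, up to $V^{o(1)}$, for all such batch sizes and all polynomial budgets $BT\ge V^{1+\Omega(1)}$ **if and only if $w_2>0$ and infinitely many $w_p$ are positive**. The sigmoid and log steps qualify. SGD, signSGD, PowerStep and all finite mixtures do not.

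The positive result extends to linear output heads with bounded nondegenerate features, a bounded optimum, and a bias set to approximate log-frequencies. There the sigmoid step with weight clipping is minimax up to logarithms at every $B\le V$, with no optimizer state.

## 1 Introduction

An optimizer for a language-model head faces two demands. Frequent tokens produce large gradients, and their logits must not overshoot. Rare tokens are absent from most batches, and their occasional appearances must be counted correctly. Under Zipf's law both groups carry a constant share of the probability.

The MultiNormStep paper (Anonymous, 2027) proposes steepest descent under a mixture of $\ell_p$ norms. It reports gains for two profiles, $w_p=1/p$ and $w_p=1/p!$, on the parameter group containing the embedding and the head, and attributes them to Zipf statistics. Its convergence theorem reaches only a noise-dependent neighborhood and does not separate these profiles from a single norm.

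We prove such a separation and identify exactly which profiles achieve it (Table 1).

**Table 1:** Tokens needed for polynomially small risk on the Zipf unigram model, up to $V^{o(1)}$. Hyperparameters are constant, momentum is fixed, and $B=V^b$ with $0<b<1$.

| profile | example | tokens $BT$ |
|---|---|---|
| $w_2=0$, or the $\ell_\infty$ corner | PowerStep, signSGD | no polynomial suffices |
| $w_2$ alone | SGD | $VB$ |
| $w_2>0$, largest exponent $P$ | $s^2+s^P$ | $VB^{1/(P-1)}$ |
| $w_2>0$, infinitely many exponents | sigmoid, log | $V$ |

Each end of the profile meets one demand. The quadratic term makes the update linear for small gradients, so one appearance of a rare token balances the right number of absences. The high powers compress large gradients, which allows a high gain on rare tokens while frequent tokens remain stable.

**Contributions.**

- **A classification of profiles.** We prove Table 1, including matching upper and lower bounds for each threshold (§3.2).
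- **The minimax rate at every batch size up to $V$.** From uniform initialization, the sigmoid and log steps learn every unigram probability to relative error $\tilde O(\sqrt{V/(BT)})$ once $BT$ exceeds $V$ by a polylogarithmic factor (§3.3).
- **Heads with features.** For arbitrary bounded features, the sigmoid step with weight clipping obeys a bound in which $B$ appears only through $BT$. Under regularity assumptions it attains $\tilde O(V/(BT))$ (§3.4).

## 2 Related Work

**Steepest descent and nonlinear links.** Bernstein & Newhouse (2024) organize optimizers by their norms, and PowerStep (Lu et al., 2026) is the $\ell_p$ case. Passing the gradient through the derivative of a convex potential is dual-space preconditioning (Maddison et al., 2021), for which Oikonomidis et al. (2025) study sigmoid-type links. The algorithms below come from this literature and from Anonymous (2027). Our contribution is their statistical analysis.

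**Optimization under Zipf's law.** Kunstner et al. (2024) trace the slowness of gradient descent to class imbalance. Separations between gradient descent and sign descent are proved by Kunstner & Bach (2025) for the square loss and by Benhaim et al. (2026) for cross-entropy. Closest to us, Yadav et al. (2025) analyze the softmax unigram model that we use. Their stochastic separation requires a sufficiently large batch. We study batches polynomially smaller than the vocabulary, where both corners are suboptimal.

**Rare tokens and soft clipping.** Kar (2026) shows that sign descent drives rare logits downward and studies the underestimation of rare tokens by adaptive methods. Theorem 1(iii) is a quantitative form of this effect for sublinear links. Feoktistov et al. (2026) find experimentally that moving from sign updates to magnitude-sensitive updates helps on the unigram model. Glentis et al. (2026) motivate clipping through frequency-dependent gradient bounds. We know of no earlier minimax guarantee for these steps across batch sizes, nor of a characterization of the links that admit one.

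## 3 Main Results

### 3.1 Preliminaries

**Profiles.** A profile is a fixed nonzero sequence $w_p\ge0$, $p=2,3,\dots$, whose series $\phi$ has positive radius of convergence. Its link is $h(x)=\sup\{s\ge0:\phi'(s)\le x\}$, extended to an odd function. The sigmoid link is $x/(1+|x|)$ and the log link is $\operatorname{sign}(x)\log(1+|x|)$. Put

$$P=\sup\{p:w_p>0\},\qquad a=\frac1{P-1}\in[0,1].$$

Since $\phi'$ has nonnegative coefficients, $h$ is concave on $[0,\infty)$ and $h(x)\le x^{a+o(1)}$ as $x\to\infty$. For $x\ge0$ and $0<u\le1$,

$$h(ux)\le u^ah(x),\qquad\text{and}\qquad h(ux)\ge u^{1/2}h(x)\ \text{ if }w_2=0. \tag{1}$$

Concavity and oddness give $|h(x)-h(x')|\le2h(|x-x'|)$. When $w_2>0$ we rescale the argument so that $h'(0)=1$. Then $h$ is 1-Lipschitz and $|h(x)-x|\le Cx^2$.

**Model.** Let $\pi$ be a distribution on $[V]$. Zipf's law is $\pi_i=1/(iH)$ with $H=\sum_{i\le V}1/i$. Step $t$ draws $B$ fresh independent tokens from $\pi$, with counts $N_{t,i}$. Starting from $\theta_0=0$ and $m_{-1}=0$, MultiNormStep runs

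$$q_t=\operatorname{softmax}(\theta_t),\qquad m_t=\gamma m_{t-1}+q_t-N_t/B,\qquad\theta_{t+1}=\theta_t-\eta\,h(m_t/\lambda). \tag{2}$$

The excess cross-entropy is $\mathcal L_t=\mathrm{KL}(\pi\|q_t)$. For even $T$, the *risk* is

$$\mathcal R=\frac2T\sum_{T/2\le t<T}\mathbb E\,\mathcal L_t .$$

Under Zipf's law, $\mathcal L_0=(\tfrac12+o(1))\log V$.

### 3.2 Which profiles learn the tail

**Theorem 1 (Classification).** *Fix a profile, $\gamma\in[0,1)$, $b\in(0,1)$ and $\tau>0$. Let $\pi$ be Zipf, $B=\lceil V^b\rceil$, $T=2\lceil V^\tau\rceil$, and*

$$\nu=\tau+(1-a)b .$$

*Let $\mathcal R^\star$ be the infimum of $\mathcal R$ over $\eta,\lambda>0$. As $V\to\infty$:*

*(i) If $w_2>0$ and $\nu>1$, then $\mathcal R^\star\le V^{1-\nu+o(1)}$.*

*(ii) If $\nu<1$, then $\mathcal R^\star\ge\big((1-\nu)^2-o(1)\big)\mathcal L_0$.*

*(iii) If $w_2=0$, then $\mathcal R^\star\ge c/\log V$, with $c>0$ independent of $\tau$. This also holds for the sign link and for the link $x^{1/(p-1)}$ with any fixed real $p>2$.*

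**Corollary 1.** *A profile satisfies $\mathcal R^\star\le V^{1+o(1)}/(BT)$ for all $b\in(0,1)$ and $\tau>1-b$ if and only if $w_2>0$ and $P=\infty$.*

*Proof.* Sufficiency is (i) with $a=0$. If $w_2=0$, use (iii). If $P<\infty$, use (ii) with $1-b<\tau<1-(1-a)b$. □

Ordinary warmup and decay do not rescue a finite mixture. Write $S_t=\eta_t\,h\big(1/((1-\gamma)\lambda_t)\big)$, which bounds every coordinate of step $t$.

**Proposition 1 (Schedules).** *In the setting of Theorem 1, let $P<\infty$ and $\nu<1$. Use any deterministic schedule $(\eta_t,\lambda_t)$ with $S_{t+1}/S_t\in[\frac12,2]$ and $\max_{t\le T}\mathbb E\mathcal L_t=O(\log V)$. Then $\mathcal L_t\ge((1-\nu)^2-o(1))\mathcal L_0$ for all $t\le T$.*

### 3.3 The minimax rate

Theorem 1(i) is the case $A=H$ of a nonasymptotic bound.

**Theorem 2.** *Let $w_2>0$, $B\le V$, and $\min_i\pi_i\ge1/(AV)$ with $A\ge2$. There is $C_0$, depending only on the profile and $\gamma$, with the following property. Suppose*

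$$\varepsilon:=2\big(C_0A\log(VT)\big)^{35}\,\big(1+h(B)\big)\,\frac V{BT}\le1 .$$

*Then constants $\eta,\lambda$, depending on $\pi$ only through $A$, give $\mathcal R\le\varepsilon$. Moreover, with probability at least $1-(VT)^{-5}$,*

$$|\log(q_{t,i}/\pi_i)|\le2\sqrt\varepsilon\qquad\text{for all }i\text{ and all }T/2\le t\le T .$$

The factor $1+h(B)$ is at most $2$ for the sigmoid link and is logarithmic for the log link.

**The rate is optimal.** For $n\ge VH$ samples, every estimator has expected KL error $\Omega(V/n)$ on some distribution within a factor two of Zipf. This is the standard Assouad argument (Tsybakov, 2009). Move mass $\pm c\sqrt{\pi_{2k}/n}$ within each pair $(2k-1,2k)$. Flipping one sign changes the law of the sample by $O(c^2)$ in KL. It changes that pair by $\Omega(c^2/n)$ in squared Hellinger distance, which is additive over pairs and bounds KL from below. Theorem 2 covers this whole class with $A=2H$.

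### 3.4 Heads with features

Let $(x,y)$ be a random pair in $\mathbb R^d\times[V]$ with $\|x\|_1\le1$. For a fixed distribution $\bar\pi$, consider the head

$$q_i(x;\theta)\propto\bar\pi_i\,e^{\langle\theta_i,x\rangle},\qquad f(\theta)=-\mathbb E\log q_y(x;\theta).$$

Let $G_t$ be the mean gradient of $B$ fresh samples. From $\theta_0=0$, run the momentum-free sigmoid step entrywise:

$$\theta_{t+1}=\operatorname{clip}_{[-R,R]}\Big(\theta_t-\delta\,\frac{G_t}{\lambda+|G_t|}\Big),\qquad\lambda=\frac1{B\delta}. \tag{3}$$

**Theorem 3 (Any head).** *For uniform $\bar\pi$, any $\delta>0$, and every $U$ with entries in $[-R,R]$,*

$$\frac1T\sum_{t<T}\mathbb Ef(\theta_t)-f(U)\le\frac{\|U\|_F^2}{2\delta^2BT}+(2R+\delta)\Big(\frac{\log V}{\delta T}+3\delta\Big).$$

**Theorem 4 (Fast rate).** *Freeze the reference row $\theta_1=0$. Assume that*

- *$\bar\pi_1\ge1/A$, $\min_i\bar\pi_i\ge1/(AV)$, and $\Pr(y=i)\le2\bar\pi_i$ for all $i$;*
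- *$\mathbb E\,xx^\top\succeq\mu I$ with $\mu>0$;*
- *$f$ has a global minimizer $\theta^\star$ with $\theta^\star_1=0$ and entries in $[-R,R]$.*

*For every $B\le V$ and even $T$, some $\delta$ depending only on $d,R,\mu,A,V,B,T$ gives*

$$\frac2T\sum_{T/2\le t<T}\mathbb Ef(\theta_t)-f(\theta^\star)\le C(d,R,\mu)\,A^{O(1)}\,\frac{V\log T}{BT}.$$

The model need not be well specified. For Zipf labels $A=O(\log V)$, and a suitable $\bar\pi$ is obtained by first training the bias alone (Theorem 2). For fixed $d,R,\mu$ the bound is then $\tilde O(V/(BT))$. The lower bound of §3.3 shows that this is optimal up to logarithms already for $d=1$, $x\equiv1$ and $R=\log4$.

**Remark 1 (Scope).** The classification concerns update (2) with fixed momentum. It does not cover momentum tending to one with $V$, weight decay, or data-dependent scales such as those of Adam, normalized SGD and the online RMS rule of Anonymous (2027). The logarithmic exponents are large and unoptimized.

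## 4 Conclusion

On the Zipf unigram model, with fixed momentum and constant hyperparameters, the smallest exponent of a profile decides whether rare tokens can be calibrated. The largest decides how much of each batch can be used. Optimality across batch sizes requires both $\ell_2$ and exponents tending to infinity, and the sigmoid and log steps have both. Data-dependent scales and jointly trained features remain open.

## A Proofs

In A.1–A.3 we write

$$W=\frac1{1-\gamma},\quad r_i=B\pi_i,\quad s(x)=\eta h(x/\lambda),\quad y_{t,i}=\log\frac{q_{t,i}}{\pi_i},\quad Z_t=\sum_ie^{\theta_{t,i}}.$$

Always $\|m_t\|_\infty\le W$ and $\|m_t\|_1\le2W$. Constants $c,C$ do not depend on $V,B,T,A,\eta,\lambda$.

### A.1 The upper bound (Theorem 2)

The gain will be so high that frequent logits can oscillate. We use the rarest tokens, which move slowly, to hold the normalizer in place.

Put $L=\log(VT)$, $K=C_0AL$, $\bar h=1+h(B)$, and

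$$\delta^2=\frac{2K^{11}\bar hV}{BT},\quad\Lambda:=B\lambda=\frac{K^2}\delta,\quad\eta=\frac\delta{K^3\bar h},\quad\kappa=\frac\eta\Lambda,\quad\sigma=\frac{\kappa B}V=\frac{2K^6}T .$$

Then $\varepsilon=K^{24}\delta^2$, so $T^{-1/2}\le\delta\le K^{-12}$ and $T\ge K^{35}$. Every increment $\Delta_{t,i}=\theta_{t+1,i}-\theta_{t,i}$ has size at most $\delta/K^3$.

Call token $i$ *slow* if $\pi_i\le2/V$. There are at least $V/2$ slow tokens, with total mass at least $1/(2A)$.

**Lemma 1 (Drift).** *With probability at least $1-(VT)^{-5}$, the following hold for every token $i$, every time interval $I$, and both signs.*

*(a) If $4\delta\le y\le1$ and $\pm y_{t,i}\ge y$ throughout $I$, then*

$$\pm\sum_{t\in I}\Delta_{t,i}\le\delta-v_iy|I|,\qquad v_i:=c\kappa\min(r_i,\Lambda)\ge\sigma/K .$$

*(b) If $i$ is slow, then*

$$\pm\sum_{t\in I}\Delta_{t,i}\le\delta+C\sigma\sum_{t\in I}\Big[\delta+\big(\pm(1-e^{y_{t,i}})\big)_+\Big].$$

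*Proof.* Drop the index $i$.

*Step 1: reduction to fixed levels.* Take $J=\lceil CL\rceil$. Let $\tilde N_t=\sum_j\gamma^jN_{t-j}$ and $W_t=\sum_j\gamma^j$, summing over $0\le j\le\min(t,J-1)$. The omitted terms of $Bm_t$ total at most $(VT)^{-5}$. Within $J$ steps, $\log q$ changes by at most $2J\delta/K^3$. Hence

$$\Delta_t=\eta h\Big(\frac{\tilde N_t-W_tr\chi_t}\Lambda\Big),\qquad|\chi_t-e^{y_t}|\le\frac\delta K(1+e^{y_t}).$$

Let $\xi_t(y)$ be the same expression with $\chi_t$ replaced by the constant $e^y$. It depends only on the last $J$ batches.

Under the hypothesis of (a), monotonicity gives $\pm\Delta_t\le\pm\xi_t(\pm y')$ for a level $y'=2^k\delta\in(y/4,y/2]$. So it suffices to prove the bound in (a) for $\operatorname{sign}(y)\sum_I\xi_t(y)$ at the $O(L)$ levels $y=\pm2^k\delta\in[-1,1]$, $k\ge0$.

*Step 2: the case $ry^2\ge K$.* By Chernoff's bound, $|N_t-r|\le r|y|/4$ for all $t$, except with probability $2Te^{-K/48}$. Since $|e^y-1|\ge|y|/2$, every term then satisfies

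$$\operatorname{sign}(y)\,\xi_t(y)\le-\eta h\big(r|y|/(4\Lambda)\big)\le-c\kappa\min(r,\Lambda)|y| .$$

*Step 3: the case $ry^2<K$.* The argument $X$ of $h$ satisfies

$$\operatorname{sign}(y)\,\mathbb EX\le-\frac{r|y|}{2\Lambda},\qquad\mathbb EX^2\le\frac{C(r+r^2y^2)}{\Lambda^2}\le\frac{Cr\delta}{K\Lambda}.$$

As $|h(X)-X|\le CX^2$, we get $\operatorname{sign}(y)\,\mathbb E\xi_t(y)\le-\kappa r|y|/4$. Also $\operatorname{Var}\xi_t\le C\kappa^2r$ and $|\xi_t|\le\delta/K^3$.

The terms in each residue class modulo $J$ are independent. Applying Bernstein's inequality to each class shows that, except with probability $(VT)^{-10}$, the sum over $I$ deviates from its mean by at most

$$CL\kappa\sqrt{r|I|}+\frac{CL^2\delta}{K^3}\le\frac{\kappa r\delta|I|}8+\frac{CL^2\kappa}\delta+\frac{CL^2\delta}{K^3}\le\frac{\kappa r\delta|I|}8+\delta .$$

*Step 4: slow tokens.* At $y=0$ the same calculation gives $|\sum_I\xi_t(0)|\le\delta+\kappa r\delta|I|$. Since $h$ is monotone and 1-Lipschitz,

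$$\pm(\Delta_t-\xi_t(0))\le\kappa Wr\big(\pm(1-\chi_t)\big)_+ .$$

For slow tokens $\kappa r\le2\sigma$, which gives (b). A union bound over tokens, levels and intervals finishes the proof. □

We work on the event of Lemma 1. Define

$$x_{t,i}=\theta_{t,i}-\log(V\pi_i),\qquad z_t=\log\sum_j\pi_je^{x_{t,j}},$$

so that $y_{t,i}=x_{t,i}-z_t$. We use two facts and their mirror images.

**Barrier.** If $4\delta\le y\le1$ and $z_u\le\ell-y$ for $t_0\le u<t$, then

$$x_{t,i}\le\max\{\ell,\ x_{t_0,i}-v_iy(t-t_0)\}+2\delta. \tag{4}$$

To see this, apply Lemma 1(a) after the last time at which $x_{u,i}\le\ell$, or on the whole interval if there is no such time.

**Anchor.** If all $x_j\le\ell$, and tokens of total mass at least $1/K$ have $x_j\le\ell-g$ with $0\le g\le1$, then

$$z\le\ell-g/(2K). \tag{5}$$

This follows from $1-e^{-g}\ge g/2$. Its mirror image follows from $\log(1+g/K)\ge g/(2K)$.

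*Proof of Theorem 2. Step 1: reducing the range to $4\log K$.* Let $T_1=\lceil1/(\sigma K^2)\rceil$. We claim that up to time $T_1$, slow tokens move by at most $1/4$ and all $x_{t,i}\le\log A+1$.

Initially $x_{0,i}\le\log A$. Assume the claim before time $t$. Since $\pi_ie^{x_{0,i}}=1/V$, the slow tokens alone give $z_u\ge-1$. By (5), also $z_u\le\log A+1-1/(4K)$. Slow tokens therefore have $e^{y_{u,i}}\le K$, and Lemma 1(b) bounds their movement by $\delta+C/K\le1/4$. Applying (4) with $\ell=\log A+1-2\delta$ and $y=4\delta$ closes the induction.

The mirror image of (4), with $\ell=-2$ and $y=1$, gives

$$x_{T_1,i}\ge\min\{-2,\ -\log(V\pi_i)+cK^{-2}\min(V\pi_i,\Lambda)\}-2\delta\ge-3\log K .$$

Here we used $c\Lambda/K^2\ge\log V$ and $-\log u+cu/K^2\ge-\log(K^2/c)$. So at time $T_1$ the $x_i$ lie in an interval of length $4\log K$.

*Step 2: containment during an epoch.* Suppose that at some time all $x_i\in[\alpha,\alpha+\rho]$, where $K^{12}\delta\le\rho\le4\log K$. Put $\omega=\rho/K^{10}\ge K^2\delta$. We claim that all $x_i$ remain in $[\alpha-\omega,\alpha+\rho+\omega]$ for the next $T_2=\lceil1/(\sigma K^5)\rceil$ steps.

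While this holds, $z$ lies in the same interval, so a slow token below $\alpha$ has $y_i\le\omega$. By Lemma 1(b), it falls below $\alpha$ by at most $2\delta+C\sigma T_2\omega\le\omega/2$. The same holds at the upper end. By (5), $z$ stays at least $\omega/(4K)\ge6\delta$ inside both ends. Applying (4) with $y=4\delta$ closes the induction.

*Step 3: contraction.* During the epoch $|e^{y_i}-1|\le C\rho K^4$. By Lemma 1(b), slow tokens move by at most $\delta+C\rho/K\le\rho/4$.

Slow tokens of mass at least $1/(4A)\ge1/K$ start in one half of $[\alpha,\alpha+\rho]$. Suppose it is the lower half; the other case is symmetric. By (5) with $g=\rho/K$, throughout the epoch

$$z\le\alpha+\rho+\omega-\frac\rho{2K^2}\le\alpha+\rho-2y,\qquad y:=\rho/K^3 .$$

Apply (4) with $\ell=\alpha+\rho-y$. Since $v_iT_2\ge K^{-6}$, every $x_i$ ends the epoch at most $\alpha+\rho-\rho/K^9+2\delta$. The new range is at most

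$$\rho-\rho/K^9+2\delta+\omega\le(1-K^{-10})\rho .$$

*Step 4: conclusion.* After at most $K^{10}L$ epochs, and hence before time $T/2$, the range is at most $K^{12}\delta=\sqrt\varepsilon$. Repeating Steps 2–3 with $\rho=\sqrt\varepsilon$ keeps it below $2\sqrt\varepsilon$ from then on. Thus $|y_{t,i}|\le2\sqrt\varepsilon$, and Hoeffding's lemma gives

$$\mathcal L_t=z_t-\sum_i\pi_ix_{t,i}\le\varepsilon/2 .$$

Off the event of Lemma 1 we have $\mathcal L_t\le\log V+2T$, which adds less than $\varepsilon/2$ to the risk. □

### A.2 Finite mixtures (Theorem 1(ii) and Proposition 1)

Here $\pi$ is Zipf and $\tilde O$ hides powers of $\log V$. The lemmas allow any deterministic schedule. We write $s_t(x)=\eta_th(x/\lambda_t)$, so that $S_t=s_t(W)$.

**Lemma 2 (A flat tail is costly).** *If all logits outside a set $\mathcal U$ of size at most $E\le V/2$ lie in an interval of length 2, then*

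$$\mathcal L\ge\frac{\log^2(V/E)}{2H}-O(\log H).$$

*Proof.* Outside $\mathcal U$ we have $q_i\le2e^2/V$. By the log-sum inequality, $\mathcal U$ contributes at least $-1$ to the KL divergence. Hence

$$\mathcal L\ge\sum_{i\notin\mathcal U}\frac{\log(V/i)}{iH}-O(\log H).$$

The summand is nonnegative and decreasing, so the sum is smallest when $\mathcal U$ consists of the first $E$ tokens. Comparison with an integral finishes the proof. □

**Lemma 3 (Small steps leave the tail flat).** *Let $P<\infty$ and $0<\epsilon<\min(a,1-\nu)$. If $S_t\le V^\epsilon$ for all $t$, then for large $V$ Lemma 2 applies at every time $t\le T$, with $E=CV^{\nu+\epsilon}$.*

*Proof.* Introduce a virtual token that never occurs and is not counted in $Z_t$. Its logit $\theta^\circ$ follows (2) with $q^\circ_t=e^{\theta^\circ_t}/Z_t$ and buffer $m^\circ_t$. For a real token $i$, put

$$X_t=\theta_{t,i}-\theta^\circ_t,\qquad\tilde m_t=\sum_j\gamma^jq_{t-j,i}=\sum_j\gamma^jq^\circ_{t-j}e^{X_{t-j}} .$$

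Then $X_{t+1}=X_t-R_t+k_{t,i}$, where $R_t=s_t(\tilde m_t)-s_t(m_t^\circ)$ and $k_{t,i}=s_t(\tilde m_t)-s_t(m_{t,i})$. Subadditivity and (1) give

$$0\le k_{t,i}\le2V^\epsilon B^{-a}\sum_j\gamma^{aj}N_{t-j,i}.$$

So $\sum_{t,i}k_{t,i}\le CV^\epsilon B^{1-a}T$. All but $CV^{\nu+\epsilon}$ tokens therefore have $\sum_tk_{t,i}\le1/2$. Call these tokens quiet. We show by induction that $|X_t|\le1$ for all of them.

Assume this through time $t$. At least $V/2$ tokens are quiet, so $q_u^\circ\le2e/V$ and $|R_u|\le CV^{\epsilon-a}$ for $u\le t$. Let $J=\lceil C\log V\rceil$. If $X\ge0$ on $[u-J,u]$, then $\tilde m_u\ge m_u^\circ-W\gamma^J$, and hence $R_u\ge-V^{-2}$. Summing from the last time at which $X\le0$ gives

$$X_{t+1}\le\tfrac12+C(J+1)V^{\epsilon-a}+TV^{-2}\le1,$$

where $T\le V$ because $\nu<1$. The lower bound is symmetric. □

**Lemma 4 (Large steps destabilize the frequent tokens).** *Let $P<\infty$, $\epsilon>0$ and $J=\lceil4/\epsilon\rceil+1$. Suppose $S_u\ge V^\epsilon$ for $t-1\le u\le t+J$. Then, uniformly in $t\ge1$ and the schedule,*

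$$\Pr\big(\mathcal L_u\le\log^2V\ \text{ for all }t-1\le u\le t+J+1\big)=o(1).$$

*Proof.* The frequent tokens interact only through the normalizer. We show that its $J$ values cannot cancel the sampling noise of $k\gg J$ tokens. Here $k$ is a constant chosen at the end.

*Step 1: typical batches.* Writing the multinomial as independent Poisson variables conditioned on their sum shows that every atom of $(N_{u,1},\dots,N_{u,k})$ has probability at most

$$C\prod_{i\le k}r_i^{-1/2}=\tilde O(B^{-k/2}). \tag{6}$$

By (6) and Hoeffding's inequality, with probability $1-o(1)$, for all $t-1\le u\le t+J$,

$$\max_{i\le k}|m_{u,i}|\ge1/B,\qquad\max_{i\le k}|N_{u,i}/B-\pi_i|\le B^{-1/2}\log V .$$

Let $\mathcal E$ be the intersection of this event with the event in the lemma.

*Step 2: small buffers on $\mathcal E$.* With $\zeta_u=\log(Z_u/Z_{u+1})$, the update reads

$$s_u(m_{u,i})=\log q_{u,i}-\log q_{u+1,i}+\zeta_u. \tag{7}$$

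The cross-entropy is at most $2\log^2V$. So $|\log q_{u,i}|=\tilde O(1)$ for $i\le k$, and also on average over all tokens. By Markov's inequality, some token $j$ has

$$|\log q_{u,j}|+|\log q_{u+1,j}|=\tilde O(1),\qquad|m_{u,j}|\le8W/V .$$

By (1) and $b<1$, we have $|s_u(m_{u,j})|\le\frac12\max_{i\le k}|s_u(m_{u,i})|$. Subtracting (7) for $i$ and $j$ shows that this maximum is $\tilde O(1)$, and therefore $\zeta_u=\tilde O(1)$.

Concavity and (1) give $s_u'\ge aS_u/W$ on $[-W,W]$. Thus $|m_{u,i}|=\tilde O(V^{-\epsilon})$ for $i\le k$. For $t\le u\le t+J$ it follows that

$$q_{u,i}=N_{u,i}/B+m_{u,i}-\gamma m_{u-1,i}\ge\pi_i/2. \tag{8}$$

*Step 3: backward contraction.* Condition on the batches before $t$. Cover the possible values of $(\zeta_t,\dots,\zeta_{t+J-1})$ by $\tilde O(B^J)$ cubes of side $1/B$. Take two continuations that lie in $\mathcal E$ and in the same cube. For $i\le k$, put $D_u=|m_{u,i}-m'_{u,i}|$. Then $D_{t-1}=0$, and (7) and (8) give

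$$D_u\le V^{-\epsilon/2}\max\{B^{-1/2},D_{u-1},D_u,D_{u+1}\},\qquad t\le u<t+J .$$

The running maximum $M_u=\max_{v\le u}D_v$ therefore obeys $M_u\le V^{-\epsilon/2}\max\{B^{-1/2},M_{u+1}\}$. Iterating from $M_{t+J}\le2W$ gives $D_t\le V^{-\epsilon/2}B^{-1/2}$.

*Step 4: counting.* Since $BD_t=|N_{t,i}-N'_{t,i}|$, each cube confines each of the first $k$ counts to an interval of length $V^{-\epsilon/2}\sqrt B$. By (6),

$$\Pr(\mathcal E)\le\tilde O(B^J)\,\big(V^{-\epsilon/2}+B^{-1/2}\big)^k .$$

This is $o(1)$ for a large enough constant $k$. □

*Proof of Theorem 1(ii).* If $P=\infty$, all unseen tokens share one logit, so Lemma 2 applies with $E=BT$.

Otherwise fix a small $\epsilon$. If $S\ge V^\epsilon$, Lemma 4 applies to every block of $J+3$ times and gives $\mathcal R\ge c_\epsilon\log^2V$. If $S<V^\epsilon$, Lemma 3 gives $\mathcal R\ge((1-\nu-\epsilon)^2-o(1))\mathcal L_0$. Let $\epsilon\to0$. □

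*Proof of Proposition 1.* If some $S_t>V^\epsilon$, then $S_u\ge V^{\epsilon/2}$ on any block of constant length containing $t$. Lemma 4 then contradicts the assumed loss bound. So Lemma 3 applies for every small $\epsilon$. □

### A.3 No quadratic term (Theorem 1(iii))

All links in (iii) satisfy $h(ux)\ge u^\alpha h(x)$ for $0<u\le1$, with a fixed $\alpha<1$. Put $\kappa=s(1/B)$ and $\psi(x)=s(x/B)/\kappa$. Then $\psi(x)\ge x^\alpha$ on $(0,1]$ and $\psi(x)\le x^\alpha$ on $[1,\infty)$.

For a token with $r=B\pi_i$, split $Bm_t=\xi_t+\upsilon_t$, where

$$\xi_t=\sum_j\gamma^j(r-N_{t-j}),\qquad\upsilon_t=r\sum_j\gamma^j(e^{y_{t-j}}-1).$$

*Step 1: calibrated rare tokens sink.* Let $n_t=\sum_j\gamma^jN_{t-j}$, so that $\mathbb En_t\le Wr$. Splitting the sum at lag $C\log(1/r)$ and using Markov's inequality gives $\Pr(n_t>r/2)\le Cr\log(1/r)$ for small $r$. Treating the cases $|\upsilon_t|\le r/4$ and $|\upsilon_t|>r/4$ separately,

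$$\psi(Bm_t)\ge\psi(3r/4-n_t)-8|\upsilon_t|/r .$$

The first term has mean at least $\frac12(r/4)^\alpha-Cr\log(1/r)$. So there are constants $r',c_1>0$ such that

$$\mathbb E\psi(Bm_t)\ge2c_1-C\,\mathbb E|\upsilon_t|\qquad\text{for }r\in[r',2r']. \tag{9}$$

*Step 2: calibrated frequent tokens barely sink.* We have $\psi(Bm_t)\le\psi(\xi_t+1)+2|\upsilon_t|$. The variable $\xi_t$ is a sum of independent centered terms bounded by 1, with variance $v^2\asymp r$. For large $v$ and $x\ge0$, the Berry–Esseen and Bernstein inequalities give

$$\Pr(\xi_t+1>x)-\Pr(\xi_t+1<-x)\le C\min\{1/v,\ e^{-cx/v}\}.$$

Integrating against $d\psi$ on $[0,\infty)$ gives $\mathbb E\psi(\xi_t+1)\le C(v\log v)^\alpha/v$, which tends to zero as $r$ grows. So for a large constant $r''$,

$$\mathbb E\psi(Bm_t)\le c_1+2\,\mathbb E|\upsilon_t|\qquad\text{for }r\in[r'',2r'']. \tag{10}$$

*Step 3: the two bands separate.* Let $\mathcal A_1,\mathcal A_2$ be the sets of tokens in (9) and (10), and let $\mathcal A_0=\{i>V/2\}$. Each band has mass $\Theta(1/H)$, comparable probabilities, and at least $cB/H$ tokens. Since $\mathcal L_t=\sum_i\pi_i(e^{y_{t,i}}-1-y_{t,i})$, averaging over any one band gives

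$$\mathbb E\operatorname{avg}\big(|y_{t,i}|+|e^{y_{t,i}}-1|\big)\le C(\ell_t+\sqrt{\ell_t}),\qquad\ell_t:=H\,\mathbb E\mathcal L_t. \tag{11}$$

At all times, the band averages of $|e^{y_{t,i}}-1|$ and of $|\psi(Bm_{t,i})|$ are at most $CH$.

Suppose $H\mathcal R\le\epsilon$ for a small constant $\epsilon$. Choose $t_1$ in the first third and $t_2$ in the last third of $[T/2,T)$ with $\ell_{t_1},\ell_{t_2}\le4\epsilon$.

The means of $y$ over $\mathcal A_1$ and $\mathcal A_0$ start $(1-b+o(1))\log V$ apart. At $t_1$ their expectations are $O(1)$ apart. Their difference changes by at most $C\kappa H$ per step, so $\kappa T\ge c$.

Let $D_t=\mathbb E[\operatorname{avg}_{\mathcal A_2}y_t-\operatorname{avg}_{\mathcal A_1}y_t]$. Summing (9) and (10) and using (11),

$$D_{t_2}-D_{t_1}\ge\kappa\big(cT-C\sqrt\epsilon\,T-CH\big)\ge c' .$$

The term $CH$ accounts for momentum from before time $T/2$. But (11) also gives $D_{t_2}-D_{t_1}\le C\sqrt\epsilon$, a contradiction for small $\epsilon$. □

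### A.4 Heads with features (Theorems 3 and 4)

Write one step of (3) as $\theta^+=\theta-\delta D$, and let $g=\nabla f(\theta)$. In one-step bounds, expectations are conditional on $\theta$. Put $Q_i=\mathbb E\langle G_i,D_i\rangle\ge0$ and $Q=\sum_iQ_i$.

The Hessian form of $f$ is $\mathbb E_x\operatorname{Var}_{i\sim q(x;\theta)}\langle v_i,x\rangle\le\|v\|_\infty^2$. So $f$ is convex and 1-smooth in the entrywise maximum norm.

Each entry of $D$ is a nondecreasing $1/\lambda$-Lipschitz function of the corresponding entry of $G$. Therefore

$$0\le Q_i-\mathbb E\langle g_i,D_i\rangle\le\frac{\mathbb E\|G_i-g_i\|^2}\lambda\le\delta\big(\mathbb E_xq_i+\Pr(y=i)\big). \tag{12}$$

The next lemma adapts the usual projected-gradient inequality (Zinkevich, 2003). It rests on an identity for the sigmoid: the part of the gradient lost to saturation has size exactly $GD$.

**Lemma 5.** *For $U$ in the box and $E=\theta-U$, entrywise,*

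$$GE\le\frac\lambda{2\delta}\big(E^2-(E^+)^2\big)+(|E^+|+\delta)\,GD .$$

*Proof.* Write $GE=\lambda DE^++(G-\lambda D)E^++\delta GD$. The first term is at most $\frac\lambda{2\delta}(E^2-(E^+)^2)$. Without clipping, $|G-\lambda D|=G^2/(\lambda+|G|)=GD$. With clipping, $GE^+\le0$ and $G-\lambda D$ has the sign of $G$, so the middle term is nonpositive. □

*Proof of Theorem 3.* Smoothness and (12) give $Q\le(f(\theta)-\mathbb Ef(\theta^+))/\delta+3\delta$. Sum Lemma 5 over entries and over time. Then use convexity, $|E^+|\le2R$, $f(0)=\log V$ and $f\ge0$. □

*Proof of Theorem 4.* Constants may now depend on $d,R,\mu$, and $\lesssim$ also hides a fixed power of $A$. Take $\delta\le1$ and put

$$E=\theta-\theta^\star,\qquad F=f(\theta)-f(\theta^\star),\qquad u=\sqrt{F+\delta^2}.$$

*Step 1: rows interact only through $u$.* On the box, $q_i(x;\theta)\asymp\bar\pi_i$. The inequality $\operatorname{Var}_q(X)\ge q_1\sum_iq_i(X_i-X_1)^2$, applied to the Hessian, gives

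$$\sum_i\bar\pi_i\|E_i\|^2\le CAF. \tag{13}$$

With $q^\star=q(\cdot\,;\theta^\star)$, define

$$f_i(E_i)=\bar\pi_i^{-1}\,\mathbb E_x\Big[q_i^\star\big(e^{\langle E_i,x\rangle}-1-\langle E_i,x\rangle\big)\Big],\qquad n_i=\sqrt{f_i}.$$

On the box $cI\preceq\nabla^2f_i\preceq CI$. So $n_i\asymp\|E_i\|$, and $n_i$ is $C$-Lipschitz.

Since $\nabla f(\theta^\star)=0$, we have $g_i=\mathbb E_x[q_i^\star(e^{\langle E_i,x\rangle-z}-1)x]$, where $z=\log\sum_jq_j^\star e^{\langle E_j,x\rangle}$. By (13), $|z|\le C\sum_j\bar\pi_j\|E_j\|\le C\sqrt A\,u$. Hence

$$\|g_i-\bar\pi_i\nabla f_i\|_\infty\le\beta_i:=C\sqrt A\,\bar\pi_iu. \tag{14}$$

*Step 2: a global potential.* Smoothness gives $\langle g,v\rangle^2\le2F\|v\|_\infty^2$. So $u$ is 1-Lipschitz, and the second derivative of $u^3$ along $v$ is at most $Cu\|v\|_\infty^2$. Taylor's formula, $\delta\le u$ and (12) give

$$uQ\le\frac{u^3-\mathbb E(u^+)^3}\delta+Cu\delta. \tag{15}$$

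*Step 3: rows with large error descend on their own.* Let $M=C'\sqrt A$ with $C'$ large. We claim that if $n_i\ge Mu$, then

$$\bar\pi_i\,\mathbb E\langle\nabla f_i,D_i\rangle\ge Q_i/2-C\bar\pi_i\delta. \tag{16}$$

Let $\chi(t)=t_+^2/(\lambda+t_+)$, a convex function. Each entry of row $i$ satisfies $\beta_i|D|\le GD/4+\chi(4\beta_i)/4$, as one checks separately for $|G|\ge4\beta_i$ and $|G|<4\beta_i$. By (12) and (14), it remains to show that $Q_i\ge d\,\chi(4\beta_i)$.

Convexity gives $\langle\nabla f_i,E_i\rangle\ge n_i^2$. So for some coordinate $k$, the numbers $\partial_kf_i$ and $E_{ik}$ have the same sign, say positive, and both are at least $cn_i$. By the choice of $M$, this yields $E_{ik}\ge\delta$ and $g_{ik}\ge4d\beta_i$. A positive $G_{ik}$ moves this entry toward $\theta^\star_{ik}$ by at most $\delta$, so the move is not clipped. By Jensen's inequality,

$$Q_i\ge\mathbb E\chi(G_{ik})\ge\chi(4d\beta_i)\ge d\,\chi(4\beta_i).$$

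*Step 4: a row potential.* Put $\omega_i=(n_i-Mu)_+$ and $\Xi=\sum_i\bar\pi_i\omega_i^3$. In one step, $n_i-Mu$ changes by at most $CM\delta$. When $\omega_i>0$, smoothness of $f_i$ and convexity of $F$ give

$$n_i^+-n_i\le\frac{-\delta\langle\nabla f_i,D_i\rangle+C\delta^2}{2n_i},\qquad u-u^+\le\frac{\delta\langle g,D\rangle+\delta^2}{2u}.$$

Insert these into the inequality $(t+\Delta)_+^3\le t_+^3+3t_+^2\Delta+3(t_++|\Delta|)\Delta^2$. Using (12), (16) and $\sum_i\bar\pi_in_i^2\lesssim u^2$, we obtain

$$\frac{\mathbb E\Xi^+-\Xi}\delta\le-\frac34\sum_{\omega_i>0}\frac{\omega_i^2}{n_i}Q_i+C_1(uQ+u\delta),\qquad C_1\lesssim1 .$$

If $n_i\ge2Mu$, then $\omega_i^2/n_i\ge n_i/4$. The remaining rows contribute at most $2MuQ$ to $\sum_in_iQ_i$. Hence

$$\sum_i(n_i+\delta)Q_i\le\frac{16}3\cdot\frac{\Xi-\mathbb E\Xi^+}\delta+C_2(uQ+u\delta),\qquad C_2\lesssim1. \tag{17}$$

*Step 5: combining the potentials.* Let $\Phi=\frac\lambda{2\delta}\|E\|_F^2$. Lemma 5 gives

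$$F\le\Phi-\mathbb E\Phi^++C\sum_i(n_i+\delta)Q_i .$$

Substitute (17) and then (15), and absorb the multiple of $u\delta$ by Young's inequality. For $\Psi=\Phi+(C_3\Xi+C_4u^3)/\delta$, this yields

$$\mathbb E\Psi^+\le\Psi-u^2/2+C_5\delta^2,\qquad C_3,C_4,C_5\lesssim1. \tag{18}$$

The quantities $n_i$ and $u$ are bounded on the box. With (13), $\bar\pi_i\ge1/(AV)$ and $B\le V$, this gives $\Psi\le\Gamma u^2$, where $\Gamma=C_6V/(B\delta^2)$ and $1\le C_6\lesssim1$. Therefore

$$\mathbb E\Psi_t\le e^{-t/(2\Gamma)}\Psi_0+2C_5\Gamma\delta^2 .$$

Choose $\delta^2=8C_6V\log T/(BT)$, so that $T=8\Gamma\log T$. If this $\delta$ exceeds 1, the theorem is trivial because $F\le C$ on the box. Otherwise $\mathbb E\Psi_{T/2}\lesssim\Gamma\delta^2$. Summing (18) over $T/2\le t<T$ shows that the average of $\mathbb EF$ is $\lesssim\delta^2$, as claimed. □
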